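\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\newcommand{\U}{\mathbf{A}}
\newcommand{\V}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GD}{\mathcal{G}_\Delta}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent{\it proof}\ }{\hfill$\square$\par\medskip}

\title{Adjusting Graph-aware Measures for Chance:\\ A sharp computational threshold for random connected partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we locate the computational threshold for counting and generating partitions of a graph into connected parts. Give each partition a weight $\lambda$ per internal edge. On graphs of maximum degree $\Delta\ge3$, approximate counting and sampling take polynomial time if $\lambda<1/(\Delta-2)$, whereas for every larger $\lambda$ it is NP-hard to approximate the total weight even within an exponential factor. As a consequence, the problem of estimating the chance level of graph-aware similarity measures, left open by Poulin and Th\'eberge, is polynomial below a critical density of internal edges and NP-hard once higher densities are allowed.
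\end{abstract}

\section{Introduction}

A similarity score between two clusterings is hard to interpret without knowing the score obtained by chance. For the usual measures on set partitions, this baseline has a closed form. For graph partitions, Poulin and Th\'eberge \cite{PT} introduced {\it graph-aware} measures, which compare the sets of edges lying inside parts. Their chance model is a random partition into connected parts with a prescribed number of internal edges. They replaced its baseline by a formula that ignores the topology, found the formula inaccurate on graphs with communities, and asked for a good estimate.

Behind this question lies a more basic one: can a random connected partition be generated efficiently? Earlier complexity results concern exact counting, a fixed number of parts, or graphs of small width \cite{STT,NDS,FP}. To our knowledge, the approximability of the total number of connected partitions had not been determined.

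In this paper, we answer both questions for graphs of maximum degree $\Delta$, apart from the boundary cases. With a weight $\lambda$ per internal edge, we give a deterministic approximation scheme and a sampler for $\lambda<1/(\Delta-2)$ (Theorem~\ref{thm:easy}), and we prove NP-hardness for all $\lambda>1/(\Delta-2)$ (Theorem~\ref{thm:hard}). In particular, the number of connected partitions of an $n$-vertex graph can be approximated within $e^{\varepsilon n}$ for every $\varepsilon>0$ when $\Delta=3$, but not when $\Delta=4$ unless P${}={}$NP. We deduce a sharp threshold for the baseline of graph-aware measures (Theorem~\ref{thm:base}).

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:known} reviews earlier work. Section~\ref{sec:main} proves the threshold for weighted partitions, and Section~\ref{sec:adj} applies it to the adjustment for chance. The random graph on which the hardness proof rests is analysed in Appendix~\ref{app}.

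\section{Notation}\label{sec:not}

Graphs are finite and simple. We fix $\Delta\ge3$ and let $\GD$ be the class of graphs of maximum degree at most $\Delta$. For $G=(V,E)$ we put $n=|V|$, and $G_S$ is the subgraph induced by $S$. We write $x=y\pm\varepsilon$ for $|x-y|\le\varepsilon$.

A partition $\U$ of $V$ is {\it connected} if every part induces a connected subgraph. As in \cite{PT}, $b_\U\in\{0,1\}^E$ equals $1$ on the {\it internal} edges, whose ends share a part, and $0$ on the other, {\it cut}, edges. The number of ones of $b$ is $|b|$. Two distinct parts are {\it adjacent} if an edge joins them.

\begin{definition}
For $\lambda>0$, let $Z_G=Z_G(\lambda)=\sum_\U\lambda^{|b_\U|}$, summed over the connected partitions of $G$, and let $\mu_G(\U)=\lambda^{|b_\U|}/Z_G$. We put $p=\lambda/(1+\lambda)$ and $\lambda_c=1/(\Delta-2)$.
\end{definition}

Note that $\lambda\le\lambda_c$ if and only if $p(\Delta-1)\le1$. We use three elementary facts.
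\begin{itemize}
\item A vector is of the form $b_\U$ exactly when no cycle carries a single zero. Hence connected partitions restrict to subgraphs, adding an edge multiplies $Z_G$ by at most $1+\lambda$, and each bridge is internal with probability $p$, independently of everything else.
\item Given that all edges leaving $S$ are cut, the two sides are independent, with laws $\mu_{G_S}$ and $\mu_{G-S}$.
\item A vertex $v$ is a singleton with probability $Z_{G-v}/Z_G\ge(1+\lambda)^{-\Delta}$.
\end{itemize}

If $G$ is itself random, the {\it planted law} gives the pair $(G,\U)$ a probability proportional to $\Pr(G)\lambda^{|b_\U|}$. Conditionally on $G$ it is $\mu_G$, so Markov's inequality turns bounds under the planted law into bounds for one fixed graph. We also use {\it bounded differences} \cite{McD}: a function of $n$ independent variables, or of a uniform permutation of $n$ objects, that moves by at most $c$ under one change or one transposition deviates from its mean by $t$ with probability at most $2e^{-t^2/(2nc^2)}$.

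\section{Random models for partitions}\label{sec:known}

The adjustment of set partition measures is treated in \cite{HA,VEB}, and the effect of the random model in \cite{GA}. The graph-aware measures of \cite{PT} are functions of $|b_\U\cdot b_\V|$, $|b_\U|$, $|b_\V|$ and $|E|$; see \cite{BSM} for recent related distances. We take the {\it fix-intra-edges model} of \cite{PT} to be the uniform law on the connected partitions $\V$ with $|b_\V|=m$, assuming that there is one. The quantity needed for the adjustment is the {\it baseline}
$$\mathcal{E}(G,\U,m)=\E\big[\,|b_\U\cdot b_\V|\ :\ |b_\V|=m\,\big],$$
for which \cite{PT} substitutes $m|b_\U|/|E|$. For every $\lambda$, this model is $\mu_G$ conditioned on having $m$ internal edges.

Connected partitions are also known as graph compositions \cite{KM}, or as the flats of the graphic matroid. Counting them exactly by numbers of parts and of internal edges is \#P-hard \cite{STT}. Najt, DeFord and Solomon \cite{NDS} showed that sampling with a fixed number of parts is intractable, even on planar graphs. For linearly many parts of bounded size, Frieze and Pegden \cite{FP} gave a sampler whose running time is exponential in the bandwidth.

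The prototype of our result is the threshold for independent sets \cite{Weitz,Sly,SS,GSV}, which Davies and Perkins \cite{DP} transferred to sets of a given size. There, hardness comes from long-range order on trees. Here the edges of a tree are independent for every $\lambda$. Random forests on the regular tree with wired boundary do have a phase transition at $\lambda_c$ \cite{Easo,RX}, but forests can be counted approximately at every weight \cite{ALOV}. The hardness must therefore come from what distinguishes connected partitions from forests, which is that no cut edge can have both ends in one part.

\section{Weighted connected partitions}\label{sec:main}

\subsection{Counting and sampling below the threshold}

Here $\lambda\le\lambda_c\le1$. For $D\subseteq E$ and $\sigma\in\{0,1\}^D$, let $\mu_G(\sigma)$ be the probability that $b_\U$ agrees with $\sigma$. For $f\notin D$, let $\sigma^{f,0}$ and $\sigma^{f,1}$ be the two extensions of $\sigma$ to $f$.

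\begin{lemma}\label{lem:dom}
If one end of $f$ lies on no edge where $\sigma=1$, then $\mu_G(\sigma^{f,1})\le p\,\mu_G(\sigma)$.
\end{lemma}

\begin{pf}
Let $\U$ agree with $\sigma^{f,1}$ and let $A$ be the part containing $f$. Take a maximal forest among the edges of $G_A$ where $\sigma=1$, add $f$, and extend to a spanning tree of $G_A$. Removing $f$ from this tree splits $A$ into two connected parts. The new partition agrees with $\sigma^{f,0}$ and has fewer internal edges. It determines $\U$, by merging the parts at the ends of $f$. Since $\lambda\le1$, we get $\mu_G(\sigma^{f,1})\le\lambda\mu_G(\sigma^{f,0})$.
\end{pf}

This bound is linear in $\mu_G$, so it can be imposed in a linear program. Fix a non-isolated vertex $v$, the set $D_0$ of its edges, and an integer $L\ge\Delta$. A {\it pattern} is a vector $\sigma\in\{0,1\}^D$, where $D\supseteq D_0$ is a connected set of at most $L$ edges. The program has one variable $z(\sigma)\ge0$ per pattern, and the following constraints whenever the patterns involved exist.
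\begin{itemize}
\item[(L1)] The variables on $D_0$ sum to $1$, and $z(\sigma)=z(\sigma^{f,0})+z(\sigma^{f,1})$.
\item[(L2)] $z(\sigma^{f,1})\le p\,z(\sigma)$ under the hypothesis of Lemma~\ref{lem:dom}.
\item[(L3)] If $D$ consists of all edges meeting a vertex set $S$, and $\sigma$ vanishes on those leaving $S$, then $z(\sigma)=w(\sigma)z(0_D)$. Here $0_D$ is the zero pattern, $w(\sigma)=\lambda^{|\sigma|}$ if $\sigma$ describes a connected partition of $G_S$, and $w(\sigma)=0$ otherwise.
\end{itemize}
The program has $e^{O(L)}$ variables and constraints, and $\mu_G$ is a solution.

Let $X$ be one plus the total size of $\Delta$ independent Galton--Watson trees with offspring law $\mathrm{Bin}(\Delta-1,p)$, and put $\pi_L=\Pr(\Delta X>L)$. Then $\pi_L\to0$ uniformly for $\lambda\le\lambda_c$. For fixed $\lambda_1<\lambda_c$ we have $\E X=O(1)$ and $\pi_L=O(e^{-cL})$ with $c>0$, uniformly for $\lambda\le\lambda_1$.

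\begin{lemma}\label{lem:lp}
Let $z$ and $z'$ be solutions.
\begin{itemize}
\item[(i)] Two patterns on $D_0$ with $z>0$ can be extended together, edge by edge, each according to the conditional probabilities of $z$, so that with probability at least $1-\pi_L$ they reach the form in (L3) with the same set $S$. The size of $S$ is stochastically at most $X$.
\item[(ii)] $|z(\sigma)-z'(\sigma)|\le2\pi_L\,(z(\sigma)+z'(\sigma))$ for every pattern $\sigma$ on $D_0$.
\end{itemize}
\end{lemma}

\begin{pf}
(i) Call the patterns $\sigma,\tau$ and their common domain $D$. Initially $S$ consists of $v$ and its neighbours. While $|D|<L$ and some $f\notin D$ meets $S$, draw a uniform $U\in(0,1)$. Set $\sigma(f)=1$ if and only if $U\le z(\sigma^{f,1})/z(\sigma)$, and treat $\tau$ likewise with the same $U$. If $f$ has an end outside $S$ and $U\le p$, add this end to $S$. By (L2), every edge where $\sigma$ or $\tau$ equals $1$ has both ends in $S$. Each vertex of $S-v$ brings in new vertices through at most $\Delta-1$ independent trials of probability $p$, so $|S|$ is dominated by $X$. If $\Delta|S|\le L$ at the end, then $D$ is the set of all edges meeting $S$.

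(ii) The average $\bar z=(z+z')/2$ is a solution. Apply (i) to $\bar z$, and put $h=z/(z+z')\in[0,1]$. By (L1), $h(\sigma)$ and $h(\tau)$ are martingales during the extension. By (L3), both end at $h(0_D)$ when the extension succeeds. So the initial values of $h$ differ by at most $\pi_L$. Their $\bar z$-average over the patterns on $D_0$ is $1/2$, hence each is within $\pi_L$ of $1/2$.
\end{pf}

Part (i) is disagreement percolation \cite{BM}. The use of couplings with linear programs is due to Moitra \cite{Moitra}, see also \cite{CFGZZ}, and programs on local marginals are studied in \cite{FF}. What we exploit is that the coupling works for every solution, including the average of two.

\begin{theorem}\label{thm:easy}
Let $G\in\GD$, let $\lambda$ be rational and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] Fix $\lambda_1<\lambda_c$. For $\lambda\le\lambda_1$, one can deterministically approximate $Z_G$ within a factor $e^\varepsilon$, and sample from $\mu_G$ within total variation $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.
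\item[(ii)] For $\lambda=\lambda_c$ and fixed $\varepsilon$, one can approximate $Z_G$ within a factor $e^{\varepsilon n}$ in polynomial time.
\end{itemize}
\end{theorem}

\begin{pf}
By Lemma~\ref{lem:lp}(ii), any solution gives $\mu_G(0_{D_0})=Z_{G-v}/Z_G$ with relative error $O(\pi_L)$. Delete the vertices one at a time and multiply the estimates, with $L=O(\log(n/\varepsilon))$ in (i) and $L$ constant in (ii).

By Lemma~\ref{lem:lp}(i) for $z=\mu_G$, the part of $v$ has more than $L$ vertices with probability at most $\pi_L$. To sample, list the $e^{O(L)}$ connected sets $S\ni v$ of size at most $L$ and estimate their probabilities $\lambda^{|E(G_S)|}Z_{G-S}/Z_G$. Draw one of them and continue in $G-S$.
\end{pf}

\subsection{Simulating constraints above the threshold}

For the rest of Section~\ref{sec:main}, fix $\lambda>\lambda_c$. Percolation on a random regular graph now has a giant cluster. A connected partition has instead many large parts, and these cannot merge because cut edges join them. We use this effect to forbid chosen pairs of vertices from sharing a part.

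A {\it reservoir} is a graph with a list of {\it slots}, each located at a vertex, such that degree plus number of slots is at most $\Delta$ at every vertex. Each slot can thus receive one new edge. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:res}
There is $\theta\in(0,1)$ such that for every large $N$ there are a reservoir $R$ with $K\sim N/\log N$ slots, and a classification of its possible parts as small, medium or large, with the following properties. Put $k=\lceil\sqrt N(\log N)^{2/3}\rceil$.
\begin{itemize}
\item[(i)] A partition has $o(k)$ large parts, and a small part has $O(\log N)$ vertices.
\item[(ii)] With $\mu_R$-probability $1-e^{-\omega(k)}$, the partition is {\em typical}: its large parts contain $(\theta+o(1))K$ slots and its medium parts contain $o(K)$.
\item[(iii)] With probability $1-o(1)$, the parts of two uniformly chosen slots are distinct, and are adjacent if and only if both are large.
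\end{itemize}
\end{lemma}

\begin{definition}
Let $\Gamma$ be a graph on some of the vertices of $G$, and {\em mark} each vertex of $\Gamma$ independently with probability $\vartheta$. Then $Z_G(\Gamma,\vartheta)$ is the expected total weight of the connected partitions of $G$ in which no part contains two marked vertices that are adjacent in $\Gamma$.
\end{definition}

\begin{lemma}\label{lem:clique}
There is $\theta_1>0$ such that for all $t$ and $\varepsilon>0$ there is a graph $W$ with the following property. If $\Gamma$ consists of $r$ disjoint cliques, each on at most $t$ leaves of $G\in\GD$, then gluing one copy of $W$ to each clique gives $G'\in\GD$ with
$$\log Z_{G'}=\log Z_G(\Gamma,\theta_1)+r\log Z_W\pm\varepsilon r.$$
\end{lemma}

\begin{pf}
Put $D=\Delta-1$ and $\nu=Dp>1$. Given $h$, let $l$ be least with $p^l\le\nu^{-h}$. A {\it broom} is a complete $D$-ary tree of height $h$ with a path of $l$ edges hanging from each leaf. The far ends of these paths are its {\it tips}, and some tips are declared active. Make each edge internal with probability $p$, conditioned on no two active tips being connected. Let $\rho$ be the odds that the root is connected to an active tip. Computed in subtrees, these odds are $0$ or $\zeta=p^l/(1-p^l)\asymp\nu^{-h}$ at a leaf. At a vertex whose children have odds $\rho_1,\dots,\rho_D$, they are
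$$\sum_{i=1}^D\frac{p\rho_i}{1+(1-p)\rho_i}.$$

Let the tips be active independently with probability $\theta$. At height $j$ the odds are at most $\zeta\nu^j$, so their means satisfy $e_{j+1}\ge\nu e_j/(1+\zeta\nu^j)$. Hence $\E\rho$ stays between two positive constants. Restrict $h$ to a subsequence along which $\E\rho$ converges, and write the limit as $\theta_1/(1-\theta_1)$. One tip changes $\rho$ by at most $\zeta p^h=O(D^{-h})$. A fixed deviation of $\rho$ from its mean therefore has probability $e^{-\Omega(D^h)}$.

Form $W$ by identifying the tips of $t$ brooms with distinct random slots of $R$, where $N$ is large in terms of $h$. The planted law of $W$ is obtained by drawing the slots, a partition from $\mu_R$ and the broom edges independently, and conditioning on getting a connected partition. Call a tip active if its part in $R$ is large. Before conditioning, Lemma~\ref{lem:res} shows that, up to an error tending to $0$ with $1/N$, the activities are independent with mean $\theta$, the tips lie in distinct parts, and exactly the active pairs lie in adjacent parts. The condition then says that no broom connects two active tips. It holds whenever every hanging path has a cut edge, which has probability $(1-p^l)^{tD^h}=e^{-o(D^h)}$. So the concentration of $\rho$ survives the conditioning.

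By the {\it trace} we mean the record of which roots lie in equal parts and which lie in adjacent parts. In the {\it ideal trace}, the roots lie in distinct parts, are marked independently with probability $\theta_1$, and exactly the marked pairs lie in adjacent parts. We have shown that for any $\delta>0$ we can fix $h$, $N$ and the slots so that the trace of $W$ is within total variation $\delta$ of the ideal one.

Identify the leaves of each clique with distinct roots of its copy of $W$. The total weight of the rest of the graph depends on this copy only through its trace, and the ideal trace imposes exactly the clique constraint. Let $Z'$ be the weight of the rest with these leaves deleted. Every trace receives weight at most $(1+\lambda)^tZ'$, and every ideal trace at least $Z'$. Replacing the cliques by copies of $W$ one at a time thus multiplies the total by $Z_W(1\pm\delta(1+\lambda)^t)$ at each step.
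\end{pf}

A second layer of reservoirs turns cliques into arbitrary constraint graphs. It matters that the marking probability stays bounded below however large the degree of $\Gamma$ is.

\begin{lemma}\label{lem:sim}
Let $\vartheta_0=p\theta/2$. For all $q\ge1$ and $\varepsilon>0$ there are $\vartheta\in[\vartheta_0,1]$ and a constant $C$ with the following property. Given $G\in\GD$ and a $q$-regular graph $\Gamma$ on $r$ vertices, each of degree less than $\Delta$ in $G$, one can construct in polynomial time a graph $G'\in\GD$ with $n+O(r)$ vertices and
$$\log Z_{G'}=\log Z_G(\Gamma,\vartheta)+Cr\pm\varepsilon r.$$
\end{lemma}

\begin{pf}
Independently at each slot of $R$, attach a leaf of colour $j$ with probability $k/K$ for each $j\in[q]$, and no leaf otherwise. Choose also a uniform slot $o$. We call the result a {\it relay}. Mark its leaves with probability $\theta_1$, and forbid two marked leaves of one colour from sharing a part. Let $S$ be the set of colours of the marked leaves in the part of $o$.

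Call a slot {\it live} if it has a marked leaf whose edge is internal. In the planted law of this constrained model, we draw a partition from $\mu_R$ and make each slot live of colour $j$ with probability $\delta=p\theta_1k/K$. We then condition on no part having two live slots of one colour. This event has probability at least $(1-q\delta)^K=e^{-O(k)}$, so the partition remains typical with probability $1-o(1)$.

Given the partition, consider a part with $t$ slots. It has a live slot with probability $O(\delta t)$, which is $o(1)$ for a small part. If $t>q$, then given the live slots of the other colours, the odds of having one of colour $j$ are at least $\delta(t-q)$. So the part misses some colour with probability $O(1/(\delta t))$, a bound that is trivial for $t\le q$. The slot $o$ falls in this part with probability $t/K$. Summing over the $o(k)$ large parts, the probability that $o$ is in a large part missing a colour is $o(k)/(\delta K)=o(1)$.

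Hence $S=[q]$ with probability $\theta+o(1)$, and $S=\emptyset$ with probability $1-\theta+o(1)$. Also, $o$ has a leaf with probability $O(k/K)$. We can therefore fix a relay in which $o$ has no leaf, $\Pr(S=[q])\ge\theta/2$, and $\Pr(S\notin\{\emptyset,[q]\})$ is as small as we wish. Put $\vartheta=p\Pr(S=[q])$.

Join each vertex $w$ of $\Gamma$ by a bridge to the slot $o$ of its own relay, and identify the $q$ colours with the edges of $\Gamma$ at $w$. For each edge of $\Gamma$, put a clique constraint on the leaves of that colour in both relays. Let the sets $S_w$ be independent, distributed as $S$ with probability $p$ and empty otherwise. Up to a constant factor per relay, the constrained weight of the new graph is
$$\sum_\U\lambda^{|b_\U|}\Pr\big(\text{no edge $ww'$ of $\Gamma$ inside a part of $\U$ belongs to $S_w\cap S_{w'}$}\big),$$
where $\U$ ranges over the connected partitions of $G$. As a function of one $S_w$, this is largest at $\emptyset$, which has probability at least $1-p$. Replacing the values of $S_w$ other than $[q]$ by $\emptyset$ thus changes it by a factor as close to $1$ as we wish. Doing so for all $w$ gives $Z_G(\Gamma,\vartheta)$. Finally, apply Lemma~\ref{lem:clique} to the $qr/2$ cliques, with accuracy $\varepsilon/q$.
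\end{pf}

\subsection{Hardness above the threshold}

Like Sly \cite{Sly}, we reduce from maximum cut with one random gadget per vertex. Constraints will force each large part of a gadget to choose a sign. There are so few large parts that these signs carry almost no entropy, and they settle on an optimal cut.

Fix an ordered list of $3k$ distinct slots of $R$, called {\it ports}. In a given partition, a port is {\it free} if its part is small, contains no other port, and is not adjacent to a small part containing an earlier port. The other ports, and their parts, are {\it bound}. Let $M$ be the number of bound parts. A {\it signing} $\sigma$ gives a sign $\pm1$ to each bound part. For a port $a$, let $\sigma_a$ be the sign of its part, or $0$ if $a$ is free. Let $\bar\sigma$ be the mean of $\sigma_a$ over the bound ports, or $0$ if there are none.

\begin{lemma}\label{lem:ports}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $N$, one can choose the ports, a division into groups $P_1,P_2,P_3$ of size $k$, and bijections $\phi_{ij}:P_i\to P_j$, with the following properties under $\mu_R$.
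\begin{itemize}
\item[(i)] $\E\,C^M=e^{o(k)}$ for every constant $C\ge1$.
\item[(ii)] With probability at least $1-e^{-c_\varepsilon k}$, two independent partitions are {\em balanced}: for all their respective signings $\sigma,\tau$ and all $i,j$,
$$\frac1k\sum_{a\in P_i}|\sigma_a\tau_{\phi_{ij}(a)}|=\theta^2\pm\varepsilon,\qquad \frac1k\sum_{a\in P_i}\sigma_a\tau_{\phi_{ij}(a)}=\theta^2\bar\sigma\bar\tau\pm\varepsilon.$$
\end{itemize}
\end{lemma}

\begin{pf}
Make all choices uniformly at random. Fix a typical partition and expose the ports in order. Call a port exceptional if its part is medium, or is small and equal or adjacent to a small part containing an earlier port. Given the past, this has probability $o(1)+O(k\log^2N/K)=o(1)$. If $Y$ ports are exceptional, at most $2Y$ ports outside large parts are bound, so $M\le o(k)+2Y$. Atypical partitions have probability $e^{-\omega(k)}$, and $M\le3k$ always. So (i) holds on average, even for some $C$ tending slowly to infinity.

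For every $\delta>0$, it also follows that $M\le\delta k$ and that $3k(\theta\pm\delta)$ ports are bound, except with probability $e^{-\Omega(k)}$. Fix the ports, two such partitions and a signing of each. The random groups and bijections then satisfy the estimates in (ii) except with probability $e^{-\Omega(\varepsilon^2k)}$, by bounded differences. For small $\delta$ we can sum over the at most $4^{\delta k}$ pairs of signings. Markov's inequality gives one choice with both properties.
\end{pf}

\begin{theorem}\label{thm:hard}
For every $\Delta\ge3$ and $\lambda>1/(\Delta-2)$ there is $c>0$ such that approximating $Z_G(\lambda)$ within a factor $e^{cn}$ for $G\in\GD$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\mu_G$ within total variation $c$.
\end{theorem}

\begin{pf}
A sampler would estimate the ratios $Z_{G-v}/Z_G\ge(1+\lambda)^{-\Delta}$, so the second claim follows from the first. Let $H$ be a cubic graph on $n$ vertices. For some $c_0>0$, it is NP-hard to estimate its maximum cut $\mathrm{mc}(H)$ within $c_0n$ \cite{AK}.

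We choose constants in the following order: a small $\varepsilon$; an integer $h\ge\lambda$ so large that $\eta=p^h$ is small in terms of $\varepsilon$; a large $N$; and the $\vartheta$ of Lemma~\ref{lem:sim} for $q=5k$ and accuracy $\varepsilon\eta^2$. The constants in $O(\cdot)$ and $\asymp$ below depend only on $\Delta$ and $\lambda$.

\medskip\noindent{\it Construction.} A {\it connector} is a four-cycle $x'c_+y'c_-$ with two legs of $h$ edges, leading from $x'$ and $y'$ to its {\it ends} $x$ and $y$. Take a copy $R_u$ of $R$ for each $u\in V(H)$, and assign its three groups of ports to the three edges at $u$. Orient $H$ arbitrarily. If the edge $uv$ has group $P_i$ at $u$ and $P_j$ at $v$, add for each $a\in P_i$ a connector with ends $a$ in $R_u$ and $\phi_{ij}(a)$ in $R_v$. This gives $G\in\GD$. In $\Gamma$, join $c_+$ of one connector to $c_-$ of another, or of the same one, whenever their edges of $H$ are equal or incident. Then $\Gamma$ is $5k$-regular on $3kn$ vertices.

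\medskip\noindent{\it One connector.} A {\it state} of a connector is a connected partition of it, whose parts we call pieces, together with the marks on $c_\pm$. Its weight is $\lambda^{|b|}(1+\lambda)^{-2h}$ times the probability of the marks. For $\sigma,\tau\in\{0,\pm1\}$, let $\psi(\sigma,\tau)$ be the weight of the states in which:
\begin{itemize}
\item[(a)] $c_+$ and $c_-$ are not both marked and in one piece;
\item[(b)] if $\sigma\ne0$, the piece of $x$ contains no marked $c_{-\sigma}$, and likewise for $\tau$ and $y$;
\item[(c)] if $\sigma\tau\neq0$, the pieces of $x$ and $y$ are distinct.
\end{itemize}
By symmetry, $\psi(\sigma,\tau)=\psi(\tau,\sigma)=\psi(-\sigma,-\tau)$. An end behaves as if its value were $0$ unless its whole leg is internal, which has probability $\eta$. So there are $w_0\asymp1$ and $w_1=O(1)$ with
$$\psi(0,0)=w_0,\qquad\psi(1,0)=w_0-w_1\eta,\qquad\psi(1,1)=w_0-2w_1\eta+O(\eta^2).$$
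Let $\sigma\tau\ne0$ and consider the states satisfying (a) and (c). The weight of violating (b) at a given end does not depend on the signs. Both ends can violate (b) only if $\sigma\ne\tau$, and this has weight $\lambda^2\vartheta^2\eta^2$. By inclusion--exclusion, $\psi(1,-1)=\psi(1,1)+\lambda^2\vartheta^2\eta^2$. We can therefore write
\begin{equation}\label{eq:psi}
\psi(\sigma,\tau)=w_0\,g^{|\sigma|+|\tau|}\exp\big(I|\sigma\tau|-J\sigma\tau\big),
\end{equation}
with $g=1+O(\eta)$, $I=O(\eta^2)$ and $J\asymp\eta^2$.

\medskip\noindent{\it All connectors.} Fix a partition of each $R_u$, and let $M$ now be the total number of bound parts. Let $\Lambda$ be the weight of the connector states that complete these to a connected partition of $G$ respecting $\Gamma$. Let $\Psi$ be the maximum over all signings of the product of $\psi$ over the connectors. We claim that
\begin{equation}\label{eq:sand}
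\Psi\le\Lambda\le\Psi\cdot2^M\sum_{i\le M}\binom{3kn/2}{i}.
\end{equation}

For the lower bound, fix a signing and states satisfying (a)--(c), and consider the components formed by all internal edges. The part of a free port meets one connector only. So by (c), a component contains at most one bound part, and a component without one meets at most one connector. If it contains a bound part of $R_u$, its other reservoir parts belong to free ports of other copies. The parts of two free ports of one copy are never adjacent. Thus no cut edge of a reservoir lies inside a component. Distinct pieces of a connector also stay in distinct components, so we have a connected partition. By (b), the marked vertices in a component with a bound part all have the sign of that part. Together with (a), this shows that $\Gamma$ is respected.

For the upper bound, take a valid completion. The part of $G$ containing a bound part of $R_u$ cannot contain both a marked $c_+$ and a marked $c_-$ from the connectors at $u$. So some signing satisfies (b), while (a) always holds. Consider the multigraph on the bound parts whose edges are the connectors with two bound ends in one piece, and take a maximal forest $F$ in it. As $|F|\le M$, the factor in (\ref{eq:sand}) counts the choices of the signing and of $F$. Given these, only a connector whose ends are bound and joined by $F$ can violate (c). Its ends lie in one part of $G$, so their pieces are equal or non-adjacent. Cutting one of the $2h$ leg edges turns a state with equal pieces into a state with adjacent pieces. This operation is injective, preserves (a) and (b), and divides the weight by $\lambda\le h$. Hence the states with equal pieces weigh no more than those with adjacent pieces, and this connector also contributes at most $\psi$. The claim follows.

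\medskip\noindent{\it Evaluation.} We have $Z_G(\Gamma,\vartheta)=Z_R^n(1+\lambda)^{3hkn}\,\E\Lambda$, with the reservoir partitions independent of law $\mu_R$. Let $\mu'$ be $\mu_R$ reweighted by a factor $g$ per bound port. Its density is $e^{O(\eta k)}$. Writing $\E'$ for expectation under independent copies of $\mu'$, we get from (\ref{eq:psi})
$$Z_G(\Gamma,\vartheta)=C_1^n\,\E'\big[e^\Phi\Lambda/\Psi\big],\qquad\Phi=\max_{\text{signings}}\ \sum_{\text{connectors}}\big(I|\sigma\tau|-J\sigma\tau\big),$$
where $C_1$ does not depend on $H$. The maximum of $-\sum_{uv\in E(H)}\bar\sigma_u\bar\sigma_v$ over $[-1,1]^n$ is $2\,\mathrm{mc}(H)-3n/2$. It is attained at a corner, that is, by signings constant on each reservoir. If $Y$ edges of $H$ are unbalanced, then
$$\Phi=k\theta^2\big(\tfrac32(I-J)n+2J\,\mathrm{mc}(H)\big)+O\big(\eta^2k(\varepsilon n+Y)\big).$$
With $\delta=\varepsilon\eta^2$, (\ref{eq:sand}) gives $0\le\log(\Lambda/\Psi)\le2\delta kn+M\log(2/\delta)$. Let $\Xi$ be the sum of these two error bounds.

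Under $\mu'$, an edge is unbalanced with probability at most $e^{-c_\varepsilon k/2}$, since $\eta$ is small. The edges of $H$ split into five matchings, within which these events are independent. H\"older's inequality gives $\E'e^{O(\eta^2k)Y}\le2^n$. For one reservoir and all fixed $C,j\ge1$, Lemma~\ref{lem:ports}(i) gives $\E'C^M\le(\E'C^{jM})^{1/j}\le e^{O(\eta k)/j+o(k)}$, so $\E'C^M=e^{o(k)}$. By Cauchy--Schwarz, $\log\E'e^\Xi=O(\varepsilon\eta^2kn)$ for large $N$. Also $\E'e^{-\Xi}\ge1/\E'e^\Xi$. The graph $G'$ of Lemma~\ref{lem:sim} therefore satisfies
$$\log Z_{G'}=C_2n+2k\theta^2J\,\big(\mathrm{mc}(H)+O(\varepsilon n)\big).$$
The gadgets and the constants do not depend on $H$, and the size of $G'$ is linear in $n$. For small $\varepsilon$ and then small $c$, an approximation of $Z_{G'}$ within $e^{c|V(G')|}$ gives $\mathrm{mc}(H)$ within $c_0n$.
\end{pf}

The uniform distribution is the case $\lambda=1$. It lies exactly on the threshold for $\Delta=3$, and in the hard range for every $\Delta\ge4$.

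\section{Consequences for the adjustment of graph-aware measures}\label{sec:adj}

Let $\alpha_G(\lambda)$ be the expected fraction of internal edges under $\mu_G$. It is strictly increasing in $\lambda$. The {\it critical density} is
$$\alpha_c(\Delta)=\inf\{\alpha_G(\lambda_c):G\in\GD,\ E(G)\ne\emptyset\}.$$
Call an edge {\it isolated} if all the other edges at its ends are cut. For $\lambda\le\lambda_c$, Lemma~\ref{lem:dom} shows that this has probability at least $(1-p)^{2\Delta-2}\ge1/16$. An isolated edge is internal with probability $p$. So $p/16\le\alpha_G(\lambda)\le p$, and
$$\frac1{16(\Delta-1)}\le\alpha_c(\Delta)\le\frac1{\Delta-1}.$$
We pass from weights to a fixed number of edges by rejection sampling and by padding with small graphs, following the strategy of \cite{DP}.

\begin{theorem}\label{thm:base}
Fix $\alpha>0$, and consider inputs $(G,\U,m)$ with $G\in\GD$ and $m\le\alpha|E|$.
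\begin{itemize}
\item[(i)] If $\alpha<\alpha_c(\Delta)$, one can sample from the fix-intra-edges model within total variation $\varepsilon$, and estimate $\mathcal E(G,\U,m)$ within $\varepsilon$ with probability $3/4$, in time polynomial in $n/\varepsilon$.
\item[(ii)] If $\alpha>\alpha_c(\Delta)$, there is $c>0$ such that estimating $\mathcal E(G,\U,m)$ within $c|E|$ is NP-hard.
\end{itemize}
\end{theorem}

\begin{pf}
(i) The linear program at $v$ depends only on the ball of radius $L+1$. By Lemma~\ref{lem:lp}(ii), for $\lambda\le\lambda_c$ the probability that an edge at $v$ is internal is within $4\pi_L$ of its value in this ball. There are finitely many balls, so the functions $\alpha_G$ are equicontinuous on $(0,\lambda_c]$. Hence some rational $\lambda_1<\lambda_c$ has $\alpha_G(\lambda_1)\ge\alpha$ for all $G$.

Bounded values of $m$ are handled by enumeration, so let $m$ be large. Take $\lambda\le\lambda_1$ with $\E|b|=m$, so that $m\asymp p|E|$. Apply Lemma~\ref{lem:lp}(i) to $\mu_G$ with $L\ge|E|$, and complete both partitions identically outside $S$. This shows that conditioning on the edges at one vertex moves $\E|b|$ by at most $\Delta\E X$. Hence
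$$\mathrm{Var}\,|b|=\sum_e\Pr(b(e)=1)\,\big(\E[\,|b|:b(e)=1]-m\big)=O(m).$$

Take an induced matching with at least $|E|/(2\Delta^2)$ edges, and let $Y$ of them be isolated. Inspect their neighbouring edges in turn, moving to the next matching edge as soon as an internal edge is found. By Lemma~\ref{lem:dom}, each is isolated with conditional probability at least $1/16$. Given the isolated matching edges and the values of $b$ elsewhere, $|b|$ is a constant plus a $\mathrm{Bin}(Y,p)$ variable. By Chebyshev's inequality, with probability at least $1/2$ we have $Yp\asymp m$ and a conditional mean of $m+O(\sqrt m)$. The binomial local limit theorem gives $\Pr(|b|=m)=\Omega(m^{-1/2})$.

Since $\lambda\ge1/|E|$, this bound survives rounding $\lambda$ up to a multiple of $\lambda_1/|E|^2$. Run the sampler of Theorem~\ref{thm:easy} polynomially often at every such multiple up to $\lambda_1$, and return the first partition with $m$ internal edges. With exact samplers the output would be uniform, so sufficient accuracy gives error $\varepsilon$. Averaging over independent outputs estimates the baseline.

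(ii) Choose $H\in\GD$ and a rational $\lambda_1>\lambda_c$ with $\alpha_H(\lambda_1)<\alpha$. Given $G\in\GD$, let $f(s)$ be its mean number of internal edges at $\lambda=e^s$. Then $f$ is nondecreasing, $0\le f\le\Delta n$, and
$$\log Z_G(\lambda_1)=\int_{\log\varepsilon}^{\log\lambda_1}f(s)\,ds+O(\varepsilon n).$$
Fix $s_0$ in this interval with $e^{s_0}$ rational. Let $P$ consist of $Cn$ copies of $H$ and one separate edge, and define $g$ for $P$ as $f$ is defined for $G$. For a large constant $C$ we have $g(s_0)-g(s_0-\varepsilon)>\Delta n+1$. Let $G^*$ be the disjoint union of $t=n^3$ copies of $G$ and $t$ copies of $P$, and put $m=\lfloor tg(s_0)\rfloor$. Then $m\le\alpha|E(G^*)|$ for large $n$, and $t(f(s)+g(s))=m$ for some $s\in[s_0-\varepsilon,s_0]$. Let the parts of $\U$ be the components of the copies of $G$, and singletons elsewhere.

Consider $\mu_{G^*}$ at $\lambda=e^s$. With probability at least $1/2$, the number of internal edges outside the $t$ separate edges is within $O(n\sqrt t)=o(t)$ of its mean. The separate edges contribute an independent binomial variable, which brings the total to exactly $m$ with probability $e^{-O(n^2)}$. On the other hand, the copies of $G$ have $t(f(s)\pm\varepsilon n)$ internal edges except with probability $e^{-\Omega(n^3)}$. Therefore $\mathcal E(G^*,\U,m)/t=f(s)\pm2\varepsilon n$.

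For small $c$, an estimate of this baseline within $c|E(G^*)|$ gives a number between $f(s_0-\varepsilon)-3\varepsilon n$ and $f(s_0)+3\varepsilon n$. A Riemann sum over a grid of values $s_0$ with mesh at most $\varepsilon$ then gives $\log Z_G(\lambda_1)$ within $O(\varepsilon\log(1/\varepsilon)\,n)$. For small $\varepsilon$ this is NP-hard by Theorem~\ref{thm:hard}.
\end{pf}

Part (ii) implies that, unless P${}={}$NP, no efficiently computable correction of the formula $m|b_\U|/|E|$ has error $o(|E|)$ on all graphs, even of maximum degree three. This is a worst-case statement, and it leaves room for good estimates on particular benchmarks. The range of part (i) is far from the densities of community detection: Figure~3 of \cite{PT} uses degree $8$ and a ground truth with $3590$ internal edges out of $4000$, while $\alpha_c(8)\le1/7$.

\section{Conclusion}

We showed that counting and sampling weighted connected partitions change from polynomial to NP-hard at $\lambda=1/(\Delta-2)$. The baseline of graph-aware measures under the fix-intra-edges model undergoes the same change at a density of order $1/\Delta$. An adjustment that is accurate and efficient on all graphs thus requires a different random model.

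Two questions remain. At $\lambda=\lambda_c$ we only approximate $Z_G$ within $e^{\varepsilon n}$, and we do not know whether uniform connected partitions of cubic graphs can be sampled in polynomial time. The density $\alpha_c(\Delta)$ is given by an extremal problem whose value we determined only within a constant factor. By analogy with \cite{DP}, we expect the complete graph $K_{\Delta+1}$ to be extremal, which would give $\alpha_c(3)=1/3$.

\appendix
\section{Construction of the reservoirs}\label{app}

We prove Lemma~\ref{lem:res} by comparing connected partitions with forests. Tree sizes are represented by conditioned independent variables, as in the theory of random forests \cite{LP,Janson}.

\subsection{Comparison with forests}

If $\lambda\le1$, put $d=\Delta$, $\beta=(d+1)/(d-1)$ and $\ell=1$. If $\lambda>1$, put $d=3$, $\beta=\sqrt6$ and $\ell=\lfloor\lambda/\beta\rfloor+1$. In both cases
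\begin{equation}\label{eq:par}
\lambda<\beta\ell\qquad\text{and}\qquad p^\ell>1/(d-1).
\end{equation}
The second inequality is clear for $\ell=1$. It follows from $\lambda\ge\sqrt6>1+\sqrt2$ for $\ell=2$, and from $\ell/\lambda\le3/(2\sqrt6)<\log2$ for $\ell\ge3$.

A connected graph of maximum degree at most $d$, with $j$ more edges than a spanning tree, has at least $\beta^j$ spanning trees. To see this, delete non-bridge edges one at a time. Deleting $uv$ divides the number of spanning trees by one plus the remaining effective resistance between $u$ and $v$. By the Nash-Williams inequality \cite{LyP}, this factor is at least $1+1/(d_u-1)+1/(d_v-1)$, where $d_u$ counts the non-bridge edges at $u$ before the deletion. This settles the first case. For $d=3$ we can choose $d_u=2$, and gain a factor $5/2$, unless the graph is cubic. That happens only at the first step, where the factor is at least $2$. The last step, which destroys the only cycle, then has factor at least $3$. So the product is at least $6^{j/2}$.

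Give each of $N$ vertices $d$ half-edges, and take $K\sim N/\log N$ with $dN-K$ even. Choose $K$ half-edges uniformly as slots and pair the others uniformly, forming a multigraph $H$. When $H$ is simple, replace each edge by a path of $\ell$ edges to obtain $R$. Let $\mathbb Q$ be the planted law of $R$, given that $H$ is simple. Put
$$s=\lceil\sqrt N(\log N)^{1/4}\rceil,\qquad u=\lceil\sqrt{N\log N}\,\rceil.$$
A part is small if it has at most $\log N$ vertices of $H$, large if it has more than $s$, and medium otherwise. Since $N/s=o(k)$, property (i) holds.

A path has no cut edge with weight $\lambda^\ell$, and exactly one with weight $\ell\lambda^{\ell-1}$. The only restriction is that a path with exactly one cut edge joins distinct parts. Divide the weights by $B=(1+\lambda)^\ell-\lambda^\ell$ per path, and put
$$x=\lambda^\ell/B,\qquad y=1-\ell\lambda^{\ell-1}/B,\qquad\kappa=x/\beta+y.$$
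By (\ref{eq:par}), $x>1/(d-2)$ and $\kappa<1$. For $F\subseteq E(H)$, a {\it chord} is an edge outside $F$ with both ends in one component of $F$. Let $\mathrm{ch}(F)$ be their number. The partitions of $R$ inducing a given partition of $V(H)$ have total weight $\sum_Fx^{|F|}y^{\mathrm{ch}(F)}$, over the sets $F$ with these components. Share each term equally among the maximal forests of $F$. By the spanning tree bound, the sum is at most $\sum_Fx^{|F|}\kappa^{\mathrm{ch}(F)}$, now over forests only. So for any property $\mathcal P$ of $H$, the slots and the partition of $V(H)$,
\begin{equation}\label{eq:cmp}
\mathbb Q(\mathcal P)\le\frac1{Z_0}\,\E\sum_{\text{forests $F$ with }\mathcal P}x^{|F|}\kappa^{\mathrm{ch}(F)},\qquad Z_0=\E\Big[\mathbf 1_{H\text{ simple}}\sum_{\substack{\text{forests }F\\ \mathrm{ch}(F)=0}}x^{|F|}\Big].
\end{equation}

\subsection{Tree sizes}

Let $i!\,t_i$ be the number of ways to pair half-edges of $i$ given vertices into a tree. Then $it_i/d^{i-1}$ is the number of $i$-vertex subtrees containing the root of the $d$-regular tree. Let $C$ be the root cluster in percolation on that tree with parameter $1/(d-1)$. With $\rho=(d-2)^{d-2}/(d(d-1)^{d-1})$, we have
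$$it_i\rho^i=\frac{d-1}{d(d-2)^2}\Pr(|C|=i).$$
It is standard that $C$ is finite and that $\Pr(|C|=i)\asymp i^{-3/2}$. The mean degree of the root in $C$ is $d/(d-1)=2-2\,\E(1/|C|)$, by mass transport \cite{LyP}. Hence $T=\sum_it_i\rho^i=1/(2d(d-2))$, and the law $\Pr(\xi=i)=t_i\rho^i/T\asymp i^{-5/2}$ has mean $\E\xi=2(d-1)/(d-2)$.

Let $q_m$ be the probability that $H$ contains $m$ given disjoint pairs of half-edges. Then $q_m/q_{m+1}=(1+o(1))(dN-2m)$, uniformly for $m<N$. The expected sum of $x^{|F|}$ over the forests with $j$ trees is
$$a_j\Pr(\xi_1+\dots+\xi_j=N),\qquad a_j=\frac{N!}{j!}\,T^j\rho^{-N}x^{N-j}q_{N-j},$$
where the $\xi_i$ are independent copies of $\xi$. The formula remains valid when a symmetric condition is imposed both on the tree sizes and on the $\xi_i$. We have
$$\frac{a_{j+1}}{a_j}=(1+o(1))\,\frac{T((d-2)N+2j)}{x(j+1)}.$$
The function $T(d-2+2\gamma)/\gamma$ decreases in $\gamma$ and equals $1/(d-2)<x$ at $\gamma=1/\E\xi$. So it equals $x$ at some $\gamma$ with $\gamma\,\E\xi<1$. The largest coefficient $a^*=a_{j^*}$ has $j^*\sim\gamma N$, and $a_j\le a^*e^{-\Omega(N)}$ when $|j-\gamma N|>\varepsilon N$, for any fixed $\varepsilon>0$.

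\subsection{A lower bound on $Z_0$}

We show that $Z_0\ge a^*e^{-O(u)}$. Put $r=\lceil N/u\rceil$. The first $j^*-r$ variables $\xi_i$ are all at most $u$ with probability $e^{-O(Nu^{-3/2})}$. Given this, their sum is at most $N-r$ with probability bounded below, by Markov's inequality. The last $r$ variables then take prescribed values in $[1,u]$ completing the sum to $N$ with probability $N^{-O(r)}=e^{-O(u)}$. So the forests with all trees of size at most $u$ have expected weight at least $a^*e^{-O(u)}$.

Fix such a forest and the slots. The remaining $\Theta(N)$ half-edges are paired uniformly, and we use a switching argument in the manner of \cite{McKay}. The {\it defect} of a pairing is the number of chords plus the number of surplus parallel edges between distinct trees. Let $n_i$ pairings have defect $i$. Such a pairing has at least $i$ pairs $\{e_1,e_2\}$ that are chords or belong to a multiple edge. For each, there are $\Omega(N)$ pairs $\{e_3,e_4\}$ whose vertices are neither in the trees of $e_1,e_2$ nor adjacent to their vertices. Switching to $\{e_1,e_3\},\{e_2,e_4\}$ lowers the defect by $1$ or $2$.

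The switch is determined by its result and by $(e_1,e_2)$. There are $O(Nu)$ choices for the latter, as $e_2$ lies in the tree of $e_1$ or at an adjacent vertex. Thus $in_i\le Au(n_{i-1}+n_{i-2})$ for a constant $A$. It follows that $n_i/n_0$ is at most the coefficient of $z^i$ in $\exp(Au(z+z^2/2))$. The defect is therefore $0$ with probability at least $e^{-3Au/2}$, which proves the bound.

\subsection{Typical partitions}

Call a family of forests {\it negligible} if it contributes $a^*e^{-\omega(k)}$ to the expectation in (\ref{eq:cmp}). Since $u=o(k)$, the corresponding event has $\mathbb Q$-probability $e^{-\omega(k)}$. All forests together contribute at most $Na^*$. Fix $\varepsilon>0$.

\medskip\noindent{\it Sizes.} Let $\xi'$ be $\xi\mathbf 1_{\xi\le s}$ or $\xi\mathbf 1_{\log N<\xi\le s}$, so that $\E\xi'$ tends to $\E\xi$ or to $0$. With $z=(\log s)/(4s)$, we have $ze^{zs}\E\xi'^2=O(s^{-1/4}\log s)$. Hence $\E e^{\pm z\xi'}\le\exp(\pm z\E\xi'+o(z))$. A sum of at most $N$ copies of $\xi'$ thus deviates from its mean by $\varepsilon N$ with probability $e^{-\Omega(zN)}$, and $zN\asymp\sqrt N(\log N)^{3/4}=\omega(k)$. Outside a negligible family, there are therefore $(\gamma\pm\varepsilon)N$ trees, the medium ones cover $O(\varepsilon N)$ vertices, and the large ones cover $(1-\gamma\E\xi+O(\varepsilon))N$. A tree on $i$ vertices leaves $(d-2)i+2$ half-edges unused. So the large trees hold a fraction $\theta+O(\varepsilon)$ of the unused half-edges, where
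$$\theta=\frac{(d-2)(1-\gamma\,\E\xi)}{d-2+2\gamma}\in(0,1).$$

Given a forest, put its $n'\asymp N$ unused half-edges in uniform random order, take the first $K$ as slots, and pair the rest consecutively. We apply bounded differences to this order in three ways.

\medskip\noindent{\it Slots.} The numbers of slots in large trees and in medium trees are within $\varepsilon K$ of their means, except with probability $e^{-\Omega(N/\log^2N)}$. Letting $\varepsilon\to0$ slowly gives (ii) under $\mathbb Q$.

\medskip\noindent{\it No giant part.} If a tree has more than $N^{0.9}$ vertices, the mean number of chords is $\Omega(N^{0.8})$. The number is at least half its mean except with probability $e^{-\Omega(N^{0.6})}$. As $\kappa<1$, such forests are negligible.

\medskip\noindent{\it Large parts are joined.} Divide the unused half-edges of each large tree into blocks of size between $s$ and $2s$, and fix an integer $r$. The number of edges between two blocks has mean of order $s^2/N\to\infty$, and variance of smaller order than its squared mean. So the number $Y_1$ of pairs of blocks joined by fewer than $r$ edges has mean $o((N/s)^2)$. Let $Y_2$ be the sum over the blocks of the number of slots in excess of $4sK/n'$. Its mean is $o(K)$. Both variables change by $O(1)$ under a transposition. So $Y_1\le\varepsilon(N/s)^2$ and $Y_2\le\varepsilon K$, except with probability $e^{-\Omega(N/\log^2N)}$. In that case only $O(\varepsilon K^2)$ pairs of slots lie in distinct large trees joined by fewer than $r$ edges.

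\medskip
Now choose two uniform slots under $\mathbb Q$. With probability $1-o(1)$ neither is in a medium part, and every part has $O(N^{0.9})$ slots. A small part has $O(\log N)$ neighbours. So the probability that the two parts are equal, or are adjacent with one of them small, is $o(1)$. Up to probability $o(1)$, if they are distinct and large then at least $r$ paths join them. Given $H$ and the partition of $V(H)$, each such path has exactly one cut edge independently with probability $1-y$, and one such path makes the parts adjacent. Since $y<1$ and $r$ is arbitrary, (iii) holds under $\mathbb Q$. Markov's inequality gives a single reservoir satisfying (ii) and (iii).\hfill$\square$

\end{document}
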